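# WHEN THE MODIFIED NEWTON MATRIX IS POSITIVE DEFINITE: GLOBAL CONVERGENCE AND A SHARP RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Newton's algorithm replaces the Hessian by $\nabla^2f+\|\nabla f\|I$ and uses Armijo line search. We show that it minimizes every coercive $C^2$ function, convex or not, for which this matrix is positive definite at all nonstationary points. We then determine when the cost is independent of the dimension $n$. Let $f$ be coercive, let $\nabla^2f+\theta\|\nabla f\|I\succeq0$ on $\mathbb R^n$ with $0<\theta<1$, and let the initial level set lie in a ball of radius $R$, with a given bound on the Hessian over that level set. If $\theta R\le\sqrt2$, the algorithm attains any prescribed accuracy in a number of iterations independent of $n$. If $\theta R>\sqrt2$, every method using local information, even a randomized one, needs exponentially many queries in the worst case to attain a certain fixed accuracy.

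**AMS Subject Classification:** 90C26, 90C60, 65K05

**Key Words:** Newton's method, Armijo line search, global optimization, positive reach, oracle complexity

## 1. Introduction

Suppose that $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and coercive, and that we wish to find its least value $f_*$. Hendrata and Subramanian [6] study the *modified Newton's algorithm*
$$x_{i+1}=x_i+\lambda_ip_i,\qquad p_i=-A(x_i)^{-1}\nabla f(x_i),\qquad A(x)=\nabla^2f(x)+\|\nabla f(x)\|I. \tag{1.1}$$
It stops at a stationary point. Otherwise, for a fixed $\delta\in(0,1/2)$, the stepsize $\lambda_i$ is the largest of $1,\frac12,\frac14,\dots$ such that
$$f(x_i)-f(x_{i+1})\ge-\delta\lambda_i\nabla f(x_i)^Tp_i. \tag{1.2}$$
They prove global convergence for strictly convex functions. They also advocate running (1.1) on nonconvex functions without testing the Hessian, while conceding that $A(x)$ might not be positive definite.

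We ask what follows when it is. What do the functions with positive definite $A(x)$ look like, and are they as easy to minimize as convex functions? For $\theta>0$, let $\mathcal F_\theta$ be the class of coercive $C^2$ functions with
$$\nabla^2f(x)+\theta\|\nabla f(x)\|I\succeq0\qquad\text{for all }x\in\mathbb R^n. \tag{1.3}$$
If $\theta<1$, then $A(x)$ is positive definite at every nonstationary point. The level sets need not be convex: Rosenbrock's function lies in $\mathcal F_2$ (Section 5). Let $\mathcal P(\theta,R,M)$ consist of the pairs $(f,x_0)$, in all dimensions, such that $f\in\mathcal F_\theta$, the level set $S=\{x:f(x)\le f(x_0)\}$ lies in the closed ball of radius $R$ about the origin, and $\|\nabla^2f\|\le M$ on $S$.

For convex functions, shifts by a power of the gradient norm were analyzed by Li, Fukushima, Qi and Yamashita [7] and R.A. Polyak [11], and with faster global rates by Mishchenko [8] and Doikov and Nesterov [3]. For nonconvex functions, Ueda and Yamashita [15] add an eigenvalue correction and obtain approximate stationary points. Guarantees of global optimality have rested on hypotheses that compare $x$ with a minimizer, such as gradient domination (Nesterov and B.T. Polyak [10]) or the alignment condition of Gruntkowska et al. [5].

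The closest work we know is that of Semenov, Jaggi and Doikov [13]. They assume that the Hessian is within $C_1+C_2\|\nabla f\|^{1-\beta}$ of a positive semidefinite matrix, which for $C_1=\beta=0$ is (1.3). They obtain small gradients in general, and global optimality when convexity or gradient domination is assumed in addition. A contrast between dimension-free and exponential complexity also occurs in Su, Zhang and Zhao [14], for the different problem of finding a stationary point when the Hessian is uniformly nonsingular.

We show in Section 2 that for coercive functions (1.3) by itself excludes nonoptimal stationary points and *implies* gradient domination on level sets. In Section 3 we deduce the convergence of (1.1) and a global rate. Section 4 contains a lower bound for all local methods and the main result, Theorem 4.4: for $0<\theta<1$, the class $\mathcal P(\theta,R,M)$ can be minimized at a cost independent of $n$ if and only if $\theta R\le\sqrt2$, and in that case (1.1) does so.

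Our constants are very large, and we do not claim that the rate is optimal. As with the Lipschitz hypothesis of [6, Theorem 3.3], derivative bounds are imposed only on $S$. The functions in our lower bound grow rapidly outside $S$.

Norms are Euclidean, $a_+=\max(a,0)$, $f_i=f(x_i)$, and $S(t)=\{x:f(x)\le t\}$. A function is $C^{1,1}$ if its gradient is locally Lipschitz. We often use the scaling rule
$$f\in\mathcal F_\theta,\quad \mu,\sigma>0\quad\Longrightarrow\quad\mu f(\sigma\,\cdot)\in\mathcal F_{\sigma\theta}. \tag{1.4}$$

## 2. Level Sets and Gradient Domination

This section turns the pointwise condition (1.3) into global information. We begin with a standard argument on basins of attraction.

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^n$ be open and connected, and let $\Phi\in C^2(\Omega)$ have compact level sets $\{\Phi\le t\}$. Suppose that each stationary point $x$ has an open neighborhood in which $\Phi\ge\Phi(x)$ and in which all stationary points have the value $\Phi(x)$. Then every stationary point is a global minimizer, and the level sets are connected.*

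*Proof.* Each trajectory of $\dot x=-\nabla\Phi(x)$ exists for all positive times, and its limit points are stationary. Fix a stationary value $v$, and let $C$ be the compact set of stationary points with this value. Take a compact neighborhood $V$ of $C$ inside the union of the given neighborhoods.

All stationary points in $V$ belong to $C$. A point of $V$ with $\Phi=v$ is a local minimizer, so it too belongs to $C$. Hence $\Phi\ge v+\eta$ on $\partial V$ for some $\eta>0$. The open set $\operatorname{int}V\cap\{\Phi<v+\eta\}$ is therefore forward invariant, and a trajectory enters it exactly when $\Phi\to v$ along the trajectory. The initial points with limit value $v$ thus form an open set. Since $\Omega$ is connected, there is only one stationary value.

Let $t>\min\Phi$, and join two points of $\{\Phi\le t\}$ by a path in $\Omega$. The gradient is bounded away from zero on each set $\{t\le\Phi\le t'\}$. So the flow carries the whole path into $\{\Phi\le t\}$ in finite time, while its endpoints remain there throughout. This level set is therefore connected. So is the set of minimizers, being a decreasing intersection of compact connected sets. □

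A closed set has *reach* at least $r$ if every point at distance less than $r$ from it has a unique nearest point in it (Federer [4]). We use the following consequence of Boissonnat, Lieutier and Wintraecken [1, Theorem 1]. In a closed set of reach at least $1$, two points $a,b$ with $\|a-b\|<2$ have intrinsic distance at most $2\arcsin(\|a-b\|/2)$.

**Theorem 2.2.** *Let $f\in\mathcal F_\theta$. Then:*

1. *Every stationary point is a global minimizer, and the level sets are connected.*
2. *For $t>f_*$, the set $S(t)$ has reach at least $1/\theta$. In particular, two of its points at distance less than $2/\theta$ are joined in it by a path of length less than $\pi/\theta$.*

*Proof.* By (1.4) we may take $\theta=1$. For $z\in\mathbb R^n$ and $c>0$, consider on the open unit ball about $z$ the function
$$\Phi(x)=f(x)+\frac{c}{1-\|x-z\|^2}.$$
Put $r=\|x-z\|$ and $\mu=2c/(1-r^2)^2$. The second term has gradient $\mu(x-z)$ and Hessian at least $\mu I$. At a stationary point of $\Phi$ we have $\|\nabla f\|=\mu r$, so (1.3) gives
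$$\nabla^2\Phi\succeq\mu(1-r)I\succ0 .$$
By Lemma 2.1, the stationary points of $\Phi$ are its global minimizers and form a connected set. They are isolated, so there is exactly one.

If $\nabla f(z)=0$, that point is $z$. Letting $c\to0$ shows that $f\ge f(z)$ on the unit ball about $z$. Two stationary points of $f$ at distance less than $1$ consequently have the same value. Lemma 2.1 now applies to $f$ and proves the first conclusion.

Next let $0<\operatorname{dist}(z,S(t))<1$, and let $x$ be a nearest point. Then $f(x)=t>f_*$, so $\nabla f(x)$ is nonzero and is a positive multiple of $z-x$. Choose $c$ so that $x$ is stationary for $\Phi$. Any other nearest point would have the same value of $\Phi$, which is impossible. The statement about paths follows from [1]. □

A path in a level set gives no direct control of the gradient along it. In the next proof we replace it by a geodesic of a conformal metric, along which $f$ satisfies a differential inequality.

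**Theorem 2.3.** *Let $f\in\mathcal F_\theta$, and suppose that $x$ is joined to a minimizer $x^*$ by a path of length $\ell$ in $S(f(x))$. Then*
$$f(x)-f_*\le\theta^{-1}\exp\big((e\theta\ell+2)^2\big)\,\|\nabla f(x)\|. \tag{2.1}$$

*Proof.* Take $\theta=1$. By Theorem 2.2 we may assume that $g=\|\nabla f(x)\|>0$. Put
$$u=g+f(x)-f,\qquad\Lambda=\log\frac{u(x^*)}{g}.$$
It suffices to show that $\sqrt\Lambda\le e\ell+2$, so assume $\Lambda\ge1$. On the bounded open set $\{u>0\}$, measure length with the weight
$$W(u)=(g/u)^{1/\Lambda}+g/u .$$
Since $u\le ge^\Lambda$, we have $W\ge1/e$ everywhere. Also $W\le2$ on $S(f(x))$, and
$$k:=-W'(u)/W(u)\ge1/(\Lambda u).$$

Because $W\ge g/u$ and $\nabla u$ is bounded, paths from $x$ of bounded weighted length stay in a compact subset of $\{u>0\}$. Hence a path $c$ of least weighted length from $x$ to $x^*$ exists. Its weighted length is at most $2\ell$, so its Euclidean length is at most $2e\ell$.

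Parametrize $c$ by Euclidean arclength. The geodesic equation is $c''=k\,\nabla^\perp f$, where $\nabla^\perp f$ is the component of $\nabla f$ orthogonal to $c'$. Write $\xi=\|\nabla^\perp f\|$ and regard $u$ as a function along $c$. By (1.3),
$$u''=-c'^T\nabla^2f\,c'-k\xi^2\le|u'|+\xi-k\xi^2\le|u'|+\frac{\Lambda}{4}u .$$
Thus $p=u'/u$ satisfies $p(0)\le1$ and $p'\le|p|+\Lambda/4-p^2$. The right side is negative at $p=1+\sqrt\Lambda/2$, so $p$ never reaches this value. Integrating along $c$ gives
$$\Lambda\le2e\ell\,\big(1+\sqrt\Lambda/2\big),$$
which implies $\sqrt\Lambda\le e\ell+2$. □

It remains to bound $\ell$. The packing estimate in case 2 below is that of Rankin [12].

**Theorem 2.4.** *Let $(f,x_0)\in\mathcal P(\theta,R,M)$ with $f_0>f_*$. Let $N$ be any one of the following:*

1. *$N=(1+\theta R)^n$;*
2. *$N=2/(2-\theta^2R^2)$, provided $\theta R<\sqrt2$;*
3. *$N=1+4M/\big(\theta^2(f_0-f_*)\big)$, provided $\theta R\le\sqrt2$.*

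*Then, with $\kappa=\theta^{-1}e^{112N^2}$,*
$$f(x)-f_*\le\kappa\,\|\nabla f(x)\|\qquad\text{for all }x\in S. \tag{2.2}$$

*Proof.* Take $\theta=1$. Let $x^*$ be a minimizer, and let $x\in S$ with $f(x)>f_*$. By Theorem 2.2 and compactness, there is a shortest path from $x^*$ to $x$ in $S(f(x))$. Call its length $\ell$, put $k=\lfloor\ell/\pi\rfloor$, and let $z_0=x^*,z_1,\dots,z_k$ be its points at arclengths $0,\pi,\dots,k\pi$.

These points are at mutual distances at least $2$, since otherwise Theorem 2.2 would shorten the path. We show that $k+1\le N$. Then $\ell<\pi N$, and (2.2) follows from (2.1) because $(e\pi N+2)^2\le112N^2$.

Case 1 follows by comparing volumes. Case 2 follows from
$$4k(k+1)\le\sum_{i,j}\|z_i-z_j\|^2\le2(k+1)^2R^2 .$$

In case 3 we have $z_i^Tz_j\le0$ for $i\ne j$, so $\|z_1+\dots+z_k\|^2\le2k$. Moreover $-2z_i^Tz_0\ge2-\|z_0\|^2$ for $i\ge1$. Summing over $i$ gives
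$$k\,(2-\|z_0\|^2)\le4\sqrt k .$$
Taylor's theorem, applied on the segment from $x^*$ to a nearest point of $\partial S$, shows that $S$ contains the ball about $x^*$ of radius $r=\sqrt{2(f_0-f_*)/M}$. Therefore $\|z_0\|\le\sqrt2-r$ and $2-\|z_0\|^2\ge\sqrt2\,r$. It follows that $k\le8/r^2=N-1$. □

## 3. Convergence of the Modified Algorithm

For the matrix in (1.1) and functions on all of $\mathbb R^n$, our first result removes convexity from [6, Theorem 3.3].

**Theorem 3.1.** *Let $f$ be coercive and twice continuously differentiable, and let $A(x)$ be positive definite whenever $\nabla f(x)\ne0$. Then, for every $x_0$:*

1. *Algorithm (1.1) either stops at a global minimizer or gives $f_i\to f_*$.*
2. *If $\nabla^2f$ is positive definite at a minimizer $x^*$ and Lipschitz near it, then the algorithm stops at $x^*$ or $x_i\to x^*$, eventually quadratically.*

*Proof.* A stationary point is either a limit of nonstationary points or has a neighborhood on which $f$ is constant. In both cases $A\succeq0$ there. So $f\in\mathcal F_1$, and Theorem 2.2 applies. Assume that the algorithm does not stop.

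Let $M$ bound $\|\nabla^2f\|$ on $S$. Let $a_i$ be the least eigenvalue of $A(x_i)$, and put $\nu_i=-\nabla f_i^Tp_i\ge a_i\|p_i\|^2$. Until $f(x_i+\lambda p_i)$ first returns to the value $f_i$, the segment lies in $S$, and
$$f(x_i+\lambda p_i)\le f_i-\lambda\nu_i+\tfrac12M\lambda^2\|p_i\|^2. \tag{3.1}$$
That return cannot occur before $\lambda=2\nu_i/(M\|p_i\|^2)$, so (1.2) holds for all $\lambda\le a_i/M$. Hence
$$\lambda_i\ge\min\Big(1,\frac{a_i}{2M}\Big),\qquad f_i-f_{i+1}\ge\delta\lambda_i\frac{\|\nabla f_i\|^2}{M+\|\nabla f_i\|}. \tag{3.2}$$
If $\lim f_i>f_*$, the iterates remain in a compact set without stationary points. The decrease in (3.2) is then bounded below by a positive constant, a contradiction.

In the second case $x^*$ is isolated in the connected set of minimizers. It is therefore the only minimizer, and $x_i\to x^*$. Now $A(x_i)\to\nabla^2f(x^*)\succ0$ and $p_i\to0$, so
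$$f(x_i+p_i)-f_i\le-\nu_i/2+o(\nu_i).$$
As $\delta<1/2$, eventually $\lambda_i=1$. From then on,
$$A(x_i)(x_{i+1}-x^*)=\nabla^2f_i\,(x_i-x^*)-\nabla f_i+\|\nabla f_i\|(x_i-x^*)=O(\|x_i-x^*\|^2).\qquad\square$$

**Theorem 3.2.** *Let $0<\theta<1$, let $(f,x_0)\in\mathcal P(\theta,R,M)$ with $f_0>f_*$, and let $\kappa$ be as in Theorem 2.4. Then the iterates of (1.1) satisfy*
$$f_i-f_*\le\frac{(1+R)M\kappa^{3/2}}{\sqrt{\delta(1-\theta)\,i}},\qquad i\ge1. \tag{3.3}$$

*Proof.* The argument for (3.1), applied to the direction $-\nabla f_i$, shows that $x_i-2\nabla f_i/M\in S$. Hence $\|\nabla f_i\|\le MR$. Since $a_i\ge(1-\theta)\|\nabla f_i\|$, we obtain from (3.2)
$$\lambda_i\ge\frac{(1-\theta)\|\nabla f_i\|}{2M(1+R)}. \tag{3.4}$$
Write $\Delta_i=f_i-f_*$. Combining (2.2), (3.2) and (3.4),
$$\Delta_{i+1}\le\Delta_i-c\Delta_i^3,\qquad c=\frac{\delta(1-\theta)}{2M^2(1+R)^2\kappa^3}.$$
Thus $\Delta_{i+1}^{-2}\ge\Delta_i^{-2}+2c$ as long as $\Delta_{i+1}>0$, and (3.3) follows. □

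## 4. A Lower Bound for Large Level Sets

A *local method* is given $x_0$ and chooses query points adaptively, possibly at random. Each query is answered by the germ of $f$ at that point, which includes all derivatives. The output counts as a query.

We hide the minimizer at the end of a long valley. Hidden paths were used in this way by Vavasis [16]. The use of random, nearly orthogonal directions follows Nemirovski and Yudin [9] and Carmon et al. [2]. The difficulty here is to extend the valley to a coercive function that satisfies (1.3) everywhere, with almost no loss in $\theta$, and without revealing where the valley leads.

Fix $0<\omega\le1/100$ and $L\ge1000$. Put $\rho=1-\omega$ and $\eta=\omega^2/16$, and write $x=(y,h)\in\mathbb R^m\times\mathbb R$ with $n=m+1$. Call a smooth curve $\gamma:[0,L]\to\mathbb R^m$ *admissible* if
$$\big|\|\gamma\|-\sqrt2\big|\le\omega,\qquad0.99\le\|\gamma'\|\le1.01,\qquad\|\gamma''\|\le0.92, \tag{4.1}$$
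$$\|\gamma(s)-\gamma(s')\|\ge2\rho\quad\text{whenever }|s-s'|\ge5/2. \tag{4.2}$$

The floor of the valley has the profile
$$\phi(s)=4e^{-s/100}+(1-E)^2,\qquad E=3e^{(s-L)/100}.$$
Where $E\le1$ we have $\phi'<0$, and where $E\ge1/2$ we have $\phi''>0$. Also $\phi'(L)>0$. So $\phi$ has a single stationary point, which is a nondegenerate minimizer. Direct calculation gives
$$\phi''\ge-|\phi'|/100,\qquad|\phi'|,|\phi''|\le1, \tag{4.3}$$
$$\phi(0),\phi(L)\ge4,\quad\phi(100)<\tfrac52,\quad\min\phi\le\tfrac14,\quad\phi\ge\tfrac12\ \text{ on }[0,L-300]. \tag{4.4}$$
For $0\le\ell\le L$ and $0\le\mu\le\eta$, define
$$D(y,\ell,\mu)=\min_{0\le s\le\ell}q(s),\qquad q(s)=\tfrac12\|y-\gamma(s)\|^2+\mu\phi(s).$$

**Lemma 4.1.** *Let $\gamma$ be admissible. On the set where $D<\rho^2/2$:*

1. *The minimizing $s$ is unique, and $q''(s)\ge0.05$.*
2. *$D$ is $C^{1,1}$ in $(y,\ell,\mu)$, with second derivatives bounded by an absolute constant, and $g:=\nabla_yD=y-\gamma(s)$.*
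3. *For each $\ell,\mu$ and almost every $y$,*
$$\nabla_y^2D\succeq-\frac{\|g\|}{1-\|g\|}I. \tag{4.5}$$

*Proof.* We first show that $J=\{s:\|y-\gamma(s)\|<\rho\}$ is an interval. Let $s_1<s_2$ belong to $J$, so that $s_2-s_1<5/2$ by (4.2). Suppose that the maximum $U$ of $\|y-\gamma\|$ on $[s_1,s_2]$ is at least $\rho$. It is then attained at an interior point. On this interval,
$$\big(\tfrac12\|y-\gamma\|^2\big)''\ge0.98-0.92U,$$
which forces $U\ge U_0=0.98/0.92$. At the endpoint nearer to the maximum we get
$$\|y-\gamma\|^2\ge U^2-(0.92U-0.98)(5/4)^2\ge U_0^2>1,$$
a contradiction.

Every minimizing $s$ lies in $J$, and on $J$ we have $q''\ge0.98-0.92-\eta\ge0.05$. So the minimizer is unique. By this uniform convexity it is locally Lipschitz in $(y,\ell,\mu)$, with an absolute constant. The derivatives
$$\nabla_yD=y-\gamma(s),\qquad\partial_\mu D=\phi(s),\qquad\partial_\ell D=\min(q'(s),0)$$
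then have the same property.

Almost everywhere on the set where $s\in\{0,\ell\}$, we have $\nabla_y^2D=I$. Elsewhere $g^T\gamma'=\mu\phi'$, and implicit differentiation gives
$$\nabla_y^2D=I-\gamma'\gamma'^T/q''. \tag{4.6}$$
The only eigenvalue different from $1$ is $-b/(\|\gamma'\|^2-b)$, where $b=g^T\gamma''-\mu\phi''$. By (4.1) and (4.3),
$$b\le0.92\|g\|+|g^T\gamma'|/100\le0.94\|g\|.$$
Since $\|\gamma'\|^2\ge0.98$, this yields (4.5). □

The valley is the function $P_\gamma(y,h)=D(y,L,\eta)+h^2/2$. We extend it by prescribing the higher level sets. A thin tube about the curve first grows in the $h$ direction into a thin wall that tapers to a segment. A ball centered at the top of this segment then expands and absorbs the wall. The junction of ball and wall is rounded with radius nearly $1$.

**Theorem 4.2.** *Let $\Gamma$ be a finite set of admissible curves. There are $C^\infty$ functions $f_\gamma\in\mathcal F_{1/(1-5\omega)}$, $\gamma\in\Gamma$, such that:*

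1. *$f_\gamma=P_\gamma$ where $P_\gamma\le3\eta$, and $f_\gamma>5\eta/2$ elsewhere.*
2. *If $\gamma,\tilde\gamma\in\Gamma$ agree on $[0,\sigma]$, and $y$ has distance greater than $1$ from $\gamma([\sigma,L])\cup\tilde\gamma([\sigma,L])$, then $f_\gamma=f_{\tilde\gamma}$ near $(y,h)$ for every $h$.*

*Proof. Step 1: the level sets.* Let $T\ge4$ be large. Choose the following smooth functions, the same for all $\gamma$:

- $\mu(t)$ is nonincreasing, equals $\eta$ for $t\le5\eta$, and vanishes for $t\ge6\eta$.
- $\varrho(t)$, for $t\ge8\eta$, is concave, has $\varrho'>0$ and $\varrho<2\omega$, and equals $\sqrt{2t}$ for $t\le9\eta$.
- $\tau(t)$ is nondecreasing, vanishes for $t\le9\eta$, and equals $T$ for $t\ge1$.
- $\ell(h)=L\chi(h/T)$, where $0\le\chi\le1$ is a fixed cutoff equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$.

Let $d(x)$ be the distance from $x$ to $\gamma([0,L])\times\{0\}$. For $d(x)\le\omega$, define $F(x)$ to be the solution $t\in[0,8\eta]$ of
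$$D(y,L,\mu(t))+h^2/2=t. \tag{4.7}$$
The left side is nonincreasing in $t$ and equals $d^2/2\le8\eta$ at $t=8\eta$. So there is exactly one solution.

For $d(x)\ge\omega$, put $\bar x=(\gamma(0),T)$ and
$$d_t(x)=\sqrt{2D(y,\ell(h),0)+(|h|-\tau(t))_+^2},$$
$$a=(\rho-d_t(x))_+,\qquad b=(t-1-\|x-\bar x\|)_+,\qquad r=\rho-\varrho(t).$$
Define $F(x)$ to be the solution $t\ge8\eta$ of
$$a^2+b^2=r^2. \tag{4.8}$$
The function $a^2+b^2-r^2$ is nonpositive at $t=8\eta$, has positive $t$-derivative, and tends to infinity. Again there is exactly one solution.

The two definitions fit together, because $F=d^2/2$ on the shell $6\eta\le d^2/2\le9\eta$. At a solution of (4.8) we have $d_t\ge\varrho(t)\ge\omega$, and if $t\ge1$ we also have $\|x-\bar x\|\ge d_t$. Thus both equations are $C^{1,1}$ in $(x,t)$ near their solutions. By the implicit function theorem, $F$ is $C^{1,1}$.

We note three further properties:

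- $F=P_\gamma$ where $P_\gamma\le5\eta$, and $F>5\eta$ elsewhere.
- $F$ is smooth where $F<4\eta$, since by (4.4) the minimizing $s$ is then interior.
- For large $\|x\|$ we have $a=0$, so $F+\varrho(F)=\|x-\bar x\|+1+\rho$. Hence $F$ is coercive, and is smooth and locally convex far from the origin.

*Step 2: their curvature.* Put $\theta_1=1/(1-4\omega)$. We claim that, for large $T$, the gradient $\nabla F$ does not vanish on $\{F\ge\eta\}$, and that almost everywhere on this set
$$v^T\nabla^2F\,v\ge-\theta_1\|\nabla F\|\qquad\text{for all unit }v\perp\nabla F. \tag{4.9}$$

Fix $x$ and $t=F(x)\ge\eta$. We give a $C^{1,1}$ function $U$ such that $\{F\le t\}=\{U\le U(x)\}$ near $x$ and $\nabla F(x)$ is a positive multiple of $\nabla U(x)$. We also give a continuous matrix function $H$ with $\nabla^2U\succeq-H$ almost everywhere near $x$. It suffices to check that
$$\nabla U(x)\ne0,\qquad v^TH(x)v\le\theta_1\|\nabla U(x)\|\quad\text{for all unit }v\perp\nabla U(x). \tag{4.10}$$
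Indeed, the bound on $\nabla^2U$ gives
$$U(x+z)\ge U(x)+\nabla U(x)^Tz-\tfrac12z^TH(x)z-o(\|z\|^2).$$
If $F$ is twice differentiable at $x$, its level surface contains points
$$x+\epsilon v+\tfrac12\epsilon^2(k+o(1))\frac{\nabla F}{\|\nabla F\|},\qquad k=-\frac{v^T\nabla^2F\,v}{\|\nabla F\|}.$$
Substituting these points gives $k\|\nabla U\|\le v^THv$, and hence (4.9).

Below, $O(1/T)$ has constants depending only on $\omega$, $L$ and $\chi$. Note that $\ell',\ell''=O(1/T)$.

(i) *Let $t\le8\eta$.* Take $U=D(y,L,\mu(t))+h^2/2$. If $\nabla U=0$, then $x=(\gamma(s),0)$, and either $\mu(t)=0$ or $s$ minimizes $\phi$. This gives $t\le\eta/4$, which is excluded. Since $\|g\|\le\min(\omega,\|\nabla U\|)$, (4.10) follows from (4.5).

(ii) *Let $8\eta<t\le1$.* Here $b\equiv0$, and we take $U=d_t^2/2$. We have $\|g\|\le d_t=\varrho(t)\in[\omega,2\omega]$. Lemma 4.1 gives
$$\|\nabla U\|=d_t+O(1/T),\qquad\nabla^2U\succeq-\Big(\frac{d_t}{1-d_t}+O(1/T)\Big)I .$$
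So (4.10) holds for large $T$.

In the remaining cases $t>1$. We take $U=-(a^2+b^2)/2$ and put $\nu=(x-\bar x)/\|x-\bar x\|$. The term $-b^2/2$ has gradient $b\nu$ and Hessian at least $-\nu\nu^T$. Also $r\ge1-3\omega$.

(iii) *Let $d_t(x)>\rho$.* Then $a=0$ near $x$. So $\nabla U=r\nu$, and $H=\nu\nu^T$ satisfies (4.10).

(iv) *Let $d_t(x)\le\rho$ and $|h|\le T/2$.* Then $\|y\|\le3$, so $\nu=(0,-1)+O(1/T)$. For fixed $h$, the function $d_t$ is the distance from $y$ to an arc of $\gamma$. Where $d_t<\rho$, it has a unit $y$-gradient $\xi$, and $\nabla_y^2d_t\,\xi=0$. So (4.5) gives
$$\nabla_y^2d_t\succeq-\frac{I-\xi\xi^T}{1-d_t},\qquad\nabla_y^2(-a^2/2)=a\nabla_y^2d_t-\xi\xi^T\succeq-I .$$
The first and second derivatives of $a^2$ that involve $h$ are $O(1/T)$. Thus, up to $O(1/T)$, the two terms of $U$ act in orthogonal subspaces. We obtain
$$\nabla^2U\succeq-(1+O(1/T))I,\qquad\|\nabla U\|=r+O(1/T),$$
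and (4.10) holds for large $T$.

(v) *Let $d_t(x)\le\rho$ and $|h|>T/2$.* Near $x$, the function $d_t$ is the distance to the segment $\{\gamma(0)\}\times[-T,T]$, which contains $\bar x$. It is therefore convex, and its unit gradient $\xi$ satisfies $\xi^T\nu\ge0$. Take $H=\xi\xi^T+\nu\nu^T$. We have $\|\nabla U\|=\|a\xi+b\nu\|\ge r$. If $v$ is a unit vector orthogonal to $a\xi+b\nu$, then
$$v^THv=\frac{\big((b\xi-a\nu)^Tv\big)^2}{a^2+b^2}\le1 .$$
This proves (4.10) in the last case.

*Step 3: the values on the level sets.* Fix $\theta_1<\theta_2<1/(1-5\omega)$. Choose $t_1>1$ so that $F$ is smooth and locally convex on $\{F\ge t_1\}$ for every $\gamma\in\Gamma$. On the compact set $\{5\eta\le F\le t_1\}$, the Hessian is essentially bounded and the gradient is bounded away from zero. By (4.9), for a large $K$ common to all $\gamma$,
$$\nabla^2F+K\nabla F\nabla F^T\succeq-\theta_2\|\nabla F\|I$$
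almost everywhere on this set.

Let $\Psi$ be smooth, convex and increasing, with $\Psi(t)=t$ for $t\le3\eta$ and $\Psi''\ge K\Psi'$ for $t\ge5\eta$. Then $\hat f=\Psi\circ F$ satisfies (1.3) almost everywhere with constant $\theta_2$. On $\{F\le5\eta\}$ this follows from (4.5), and on $\{F\ge t_1\}$ from local convexity.

*Step 4: smoothing.* Let $\zeta=\zeta_0(F)$, where $\zeta_0$ is a smooth cutoff equal to $1$ on $[7\eta/2,t_1+1]$ and to $0$ outside $(3\eta,t_1+2)$. Let $\psi_\epsilon$ be a nonnegative mollifier supported in the ball of radius $\epsilon<\omega/2$, and put
$$f_\gamma=\hat f+\zeta\,(\hat f*\psi_\epsilon-\hat f).$$
This function is $C^\infty$, since $F$ is smooth wherever $\zeta$ is not locally equal to $1$.

As $\epsilon\to0$, we have $\hat f*\psi_\epsilon\to\hat f$ in $C^1$ on the compact support of $\zeta$. Moreover,
$$\nabla^2(\hat f*\psi_\epsilon)\succeq-\theta_2(\|\nabla\hat f\|*\psi_\epsilon)I .$$
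Hence $\nabla^2f_\gamma\succeq-(\theta_2\|\nabla f_\gamma\|+o(1))I$ uniformly on that support, where $\|\nabla\hat f\|$ is bounded away from zero. One small $\epsilon$ therefore gives $f_\gamma\in\mathcal F_{1/(1-5\omega)}$ and conclusion 1 for all $\gamma\in\Gamma$.

Finally, $F(y',h')$ depends on $\gamma$ only through $\gamma(0)$ and the function $\min(D(y',\cdot,\cdot),\rho^2/2)$. In the situation of conclusion 2, these are the same for both curves whenever $\|y'-y\|<\omega$. All auxiliary choices were common to $\Gamma$, and $\epsilon<\omega/2$, so conclusion 2 follows. □

**Theorem 4.3.** *Let $\theta,R,M>0$ with $\theta R>\sqrt2$. There are $c,\varepsilon>0$ such that, for all large $n$ and every local method, some $(f,x_0)\in\mathcal P(\theta,R,M)$ in dimension $n$ has the following properties:*

1. *With probability at least $1-e^{-cn}$, each of the first $e^{cn}$ queries has $f>f_*+\varepsilon$.*
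2. *$f$ is $C^\infty$ and has a unique minimizer, at which the Hessian is positive definite. The Hessian is Lipschitz on $S$ with a constant independent of $n$.*

*Proof.* Choose $\omega\le1/100$ with $(\sqrt2+2\omega)/(1-5\omega)\le\theta R$. By (1.4), it suffices to treat the class $\mathcal P\big(1/(1-5\omega),\sqrt2+2\omega,20\big)$.

*The curves.* Let $w_0(u)=Cue^{-u^2/6}$, normalized so that $\int w_0^2=2$. Then
$$\int w_0(u)w_0(u+s)\,du=2(1-s^2/6)e^{-s^2/12}.$$
This is negative for $|s|\ge5/2$. Its Taylor expansion at $0$ gives $\int w_0'^2=1$ and $\int w_0''^2=5/6<0.92^2$.

Take a smooth $w$, supported in some interval $(-\beta,\beta)$, that is close to $w_0$ in the Sobolev space $H^2(\mathbb R)$. For an integer $k$ and unit vectors $v_j\in\mathbb R^m$, indexed by the integers $j$ with $-\beta\le j/k\le L+\beta$, put
$$\gamma_v(s)=k^{-1/2}\sum_jw(s-j/k)\,v_j .$$
Call $v$ *good* if $|v_i^Tv_j|\le\alpha$ for all $i\ne j$. For good $v$ and $p=0,1,2$, the product $\gamma_v^{(p)}(s)^T\gamma_v^{(p)}(s')$ differs by $O(\alpha k)$ from a Riemann sum for $\int w^{(p)}(s-u)w^{(p)}(s'-u)\,du$. These sums converge uniformly in $s,s'$.

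We may therefore fix $w$, then $k$, then $\alpha$, depending only on $\omega$, so that $\gamma_v$ is admissible for every good $v$. We may also arrange that
$$\alpha k^{-1/2}\sum_j|w(s-j/k)|\le0.1\qquad\text{for all }s. \tag{4.11}$$

Set $L=e^{\alpha^2m/8}$, and draw the $v_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. For fixed $y$, Hoeffding's inequality gives
$$\Pr\big(|y^Tv_j|>\alpha\|y\|\big)\le2L^{-4}. \tag{4.12}$$
There are $O(L)$ vectors, so $v$ is good with probability $1-O(L^{-2})$. Apply Theorem 4.2 to the finite set of curves $\gamma_v$ with $v$ good. Write $f_v$ for the resulting function, and take $x_0=(\gamma_v(100),0)$.

*Membership in the class.* By (4.4), $f_v(x_0)<5\eta/2$. So $S$ is a level set of $P_{\gamma_v}$ and lies within distance $\omega$ of the curve. On $\{P_{\gamma_v}\le3\eta\}$, formula (4.6) shows that the Hessian has norm at most $20$, and that the third derivatives are bounded in terms of $\omega$ alone. This set contains the $\eta/2$-neighborhood of $S$, which gives the Lipschitz bound.

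The unique minimizer is $(\gamma_v(s_*),0)$, where $s_*$ minimizes $\phi$. There $q''>\|\gamma_v'\|^2$, so the Hessian is positive definite. Also $f_*\le\eta/4$.

*The queries.* By conditioning on its random choices, we may assume that the method is deterministic. Put
$$b_i=100+\beta+2\beta i,\qquad V_i=(v_j:j/k\le b_i),\qquad Q=\lfloor L/(4\beta)\rfloor.$$
The point $x_0$ is determined by $V_0$. For a query $z_i=(y_i,h_i)$ with $0\le i<Q$, consider the condition
$$|y_i^Tv_j|\le\alpha\|y_i\|\qquad\text{for all }j\text{ with }j/k>b_i. \tag{4.13}$$
By (4.11), if $v$ is good and (4.13) holds, then for $s\ge b_i+\beta$,
$$\|y_i-\gamma_v(s)\|^2\ge\|y_i\|^2-0.2\|y_i\|+(\sqrt2-\omega)^2>1. \tag{4.14}$$
The part of the curve with $s\le b_i+\beta$ is determined by $V_{i+1}$. By Theorem 4.2, all good tuples that extend $V_{i+1}$ and satisfy (4.13) thus give the same germ at $z_i$.

Simulate the method by answering $z_i$ with this common germ, or with the zero germ if no such tuple exists. By induction, the simulated $z_i$ is a function of $V_i$. It is therefore independent of the vectors $v_j$ in (4.13). By (4.12), with probability $1-O(L^{-2})$ the tuple $v$ is good and satisfies (4.13) for all $i<Q$. On this event the simulation coincides with the true run on $f_v$.

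Since $b_i+\beta\le L-300$, inequality (4.14) keeps each $y_i$ at distance greater than $1$ from $\gamma_v([L-300,L])$. By (4.4) and Theorem 4.2, we then have $f_v(z_i)\ge\eta/2>f_*+\eta/5$.

The success probability, averaged over good $v$, is thus $O(L^{-2})$. For a randomized method the same bound holds on average, and hence for some good $v$. As $L=e^{\alpha^2(n-1)/8}$, the theorem follows. □

The upper and lower bounds together give our main result.

**Theorem 4.4.** *Let $0<\theta<1$ and $R,M>0$, and consider the problem of finding $x$ with $f(x)\le f_*+\varepsilon$ for $(f,x_0)\in\mathcal P(\theta,R,M)$.*

1. *If $\theta R\le\sqrt2$, then for every $\varepsilon>0$ algorithm (1.1) succeeds within a number of iterations and function evaluations depending only on $\theta,R,M,\delta,\varepsilon$. If $\theta R<\sqrt2$, the number of iterations is $O(\varepsilon^{-2})$, uniformly in $n$.*
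2. *If $\theta R>\sqrt2$, there is an $\varepsilon>0$ for which every local method with success probability at least $1/2$ needs $e^{\Omega(n)}$ queries in the worst case.*

*Proof.* For the first statement we may assume that $f_0-f_*>\varepsilon$. In Theorem 2.4, use case 2 if $\theta R<\sqrt2$. If $\theta R=\sqrt2$, use case 3, where $N\le1+4M/(\theta^2\varepsilon)$. Theorem 3.2 then bounds the number of iterations.

Until the accuracy is attained we have $\|\nabla f_i\|\ge\varepsilon/\kappa$, so (3.4) bounds the number of halvings in each line search. The second statement follows from Theorem 4.3. □

## 5. Some Test Problems

We report no numerical experiments, but (1.3) can be checked by hand on several functions mentioned in [6].

**5.1. Rosenbrock Function.** Let $f(x,y)=(1-x)^2+100r^2$ with $r=y-x^2$. Then
$$\nabla^2f=(2-400r)e_1e_1^T+200\,\nabla r\nabla r^T\succeq-2|\partial_yf|\,I,$$
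so $f\in\mathcal F_2$, although its level sets follow a curved valley. Using the shift $c\|\nabla f\|I$ amounts to applying (1.1) to $f(\cdot/c)$. For every $c>2$, the shifted matrix is therefore positive definite at all nonstationary points. By Theorem 3.1, the algorithm converges to $(1,1)$ from every starting point.

**5.2. Six Hump Camel Back, Beale and Branin Functions.** These have stationary points with indefinite Hessian at $(0,0)$, $(0,1)$ and $(0,6)$, respectively. No multiple of $\|\nabla f\|I$ makes their Hessians positive definite near these points. The successful runs reported for them in [6] thus lie outside the scope of Theorem 3.1.
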